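# Finite-window optimal output feedback for generic nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear system, a short window of past inputs and outputs can serve as a state. The optimal policy and the Q-function of the optimal output regulation problem are then functions of that window. This paper asks what remains true for smooth nonlinear discrete-time systems with $n$ states, $m$ inputs and $p$ outputs. For almost every such system, we prove that any optimal state feedback with finite cost on a compact invariant set is reproduced exactly by a time-invariant policy that reads the last $8\lfloor 3n/p\rfloor+8$ inputs and outputs. Agreement begins after at most $12\lfloor 3n/p\rfloor+12$ steps, provided the state stays in the set. No observability assumption is needed, because optimal trajectories generically reveal the state. If the feedback is continuous and $p\ge2$, the policy can be chosen continuous. Finally, we construct open sets of systems on which continuity is impossible (for $m=p=1$) and on which the Q-function is not a function of any window (for $p\le\min(m,n)$).

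## 1. Introduction

Reinforcement learning methods for output feedback usually replace the unmeasured state $x_k$ by a vector $z_k$ of recent inputs and outputs (Lewis and Vamvoudakis, 2011; Rizvi and Lin, 2019). Alsalti, Lopez and Müller (2024) turned this idea into an efficient off-policy Q-learning algorithm. Their argument rests on the identity $x_k=Tz_k$, which transfers both the optimal gain and the Q-function to the window. Recent work develops other parameterizations of this kind, again for linear systems (Li et al., 2026; Lin and Huang, 2026).

For nonlinear systems, whether a window determines the state depends on the inputs in it. Observability under all inputs is generic when $p>m$ (Gauthier and Kupka, 1996; Ammar and Vivalda, 2005). When $p\le m$, there can be *singular inputs*, which keep two states indistinguishable and survive small changes of the system. Delay embedding theorems cover autonomous systems (Takens, 1981; Aeyels, 1981), as well as typical input sequences and finite input alphabets (Stark et al., 2003). They do not cover optimal inputs, which range over a continuum and change with the system. Finite-window results for partially observed Markov decision processes give approximate optimality under filter stability, with a window that grows with the accuracy (Kara and Yüksel, 2022).

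The stabilization literature deals with singular inputs by modifying the control law. One can alternate between observing and controlling (Coron, 1994; Shim and Teel, 2003; Brivadis and Sacchelli, 2022), impose input templates (Andrieu et al., 2024), or perturb the feedback (Brivadis et al., 2021, for bilinear systems). A modified law is in general no longer optimal. To our knowledge, it has remained unknown whether a window of length bounded in terms of the dimensions can implement the optimal law itself.

**Contribution:** We show that, for almost every smooth system, all bounded optimal trajectories of finite cost avoid singular inputs (Theorem 1). This yields a window policy that reproduces the optimal feedback exactly on a compact invariant set, after a transient, and tolerates small measurement errors (Theorem 2). The window length and the transient depend only on $n/p$. For a continuous optimal feedback, two outputs suffice for a continuous policy, whatever the number of inputs. One output need not suffice, and for $p\le\min(m,n)$ the Q-function need not have any window representation (Theorem 3). These are representation results: the policy is constructed from the model, and no learning algorithm is claimed.

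**Paper structure:** Section 2 states the problem and studies when a window determines the state. Section 3 proves the main results. Section 4 contains the counterexamples and a comparison with the linear case. Section 5 concludes.

**Notation:** The Euclidean norm is $|\cdot|$, and $s_{[i,j]}$ stacks $s_i,\dots,s_j$. We study systems

$$x_{k+1}=f(x_k,u_k),\qquad y_k=h(x_k), \tag{1}$$

where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$, the maps $f,h$ are $C^\infty$, $f(0,0)=0$ and $h(0)=0$. The map $f(\cdot,u)$ need not be invertible. Along a trajectory, $A_k=\partial_xf(x_k,u_k)$, $B_k=\partial_uf(x_k,u_k)$ and $C_k=Dh(x_k)$. Throughout,

$$q=\lfloor 3n/p\rfloor+1,\qquad L=4q.$$

Genericity is understood as in Sauer, Yorke and Casdagli (1991), through polynomial perturbations.

**Definition 1.** Given a reference system $(f^0,h^0)$ of the form (1), let $f=f^0+\varphi$ and $h=h^0+\psi$, where

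$$\varphi=e^{-|x|^2-|u|^2}P_1(x,u),\qquad \psi=e^{-|x|^2}P_2(x).$$

Here $P_1,P_2$ are polynomial maps of degree at most $4L+1$ without constant term, with coefficient vector $\vartheta$. A statement holds for *almost every system* if, for every reference system, it holds for Lebesgue-almost every $\vartheta$.

## 2. Problem formulation

Fix $Q,R\succ0$ and let $c(y,u)=y^\top Qy+u^\top Ru$. The value function and Q-function of the optimal output regulation problem are

$$V(x_0)=\inf_{u_0,u_1,\dots}\sum_{k=0}^\infty c(y_k,u_k),\qquad \mathcal Q(x,u)=c(h(x),u)+V(f(x,u)). \tag{2}$$

Bounded cost implies bounded inputs. Hence a diagonal subsequence and Fatou's lemma show that the infimum is attained when finite and that $V$ is lower semicontinuous.

We work on a region where the problem is solvable by state feedback.

**Assumption 1.** The set $X\subset\mathbb R^n$ is nonempty and compact, and $\kappa:X\to\mathbb R^m$ satisfies $f(x,\kappa(x))\in X$. From every $x_0\in X$, the feedback $u_k=\kappa(x_k)$ is optimal for (2) and has finite cost.

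The map $\kappa$ may be discontinuous. A *window policy of length $N$* is a law

$$u_k=\pi(z_k),\qquad z_k=(u_{[k-N,k-1]},\,y_{[k-N,k-1]}).$$

It is switched on at time $0$, after arbitrary earlier inputs. It has no clock and no further memory. Our goal is a window policy that achieves $u_k=\kappa(x_k)$, with a length independent of $X$ and of the system.

Two standard facts about the perturbations in Definition 1 will be used.

**(I) Interpolation.** At any $2L$ or fewer distinct points, the values and first derivatives of $\varphi$, and those of $\psi$, can be prescribed independently, except that the value at the origin is zero. To see this, add the origin to the points and multiply the squared Lagrange polynomials by affine maps.

**(T) Transversality.** Let $F(\zeta,\vartheta)\in\mathbb R^E$ be smooth, with $\zeta$ in a manifold of dimension $D<E$. For almost every $\vartheta$, there is no $\zeta$ at which $F=0$ and $\partial_\vartheta F$ is onto. Indeed, such pairs $(\zeta,\vartheta)$ form a manifold of dimension less than that of the coefficient space, so its projection is a null set. We call $E-D$ the *excess*.

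### 2.1. Windows that determine the state

A *segment* of length $N$ is a solution $(x_k,u_k)_{k=0}^{N-1}$ of (1). Its *window* is $w=(u_{[0,N-1]},y_{[0,N-1]})$ and its *end state* is $x_N$.

**Definition 2.** A *shadow* of a segment consists of a segment $(x'_k,u_k)$ with the same window and, for each $k\le N-1$ with $x'_k=x_k$, a unit vector $\xi_k$ such that

$$C_k\xi_k=0,\qquad A_k\xi_k=\mu_k\xi_{k+1}\ \text{ for some }\mu_k\in\mathbb R\ \text{ if }k\le N-2. \tag{3}$$

A segment without a shadow is *regular*.

Thus a shadow is an indistinguishable trajectory that continues as an unobservable direction once it meets the true one. For an observable linear system, regularity means that $N$ is at least the lag. A segment that contains a regular subsegment is regular.

Regularity depends only on the window. Suppose that $x'$ has the same window as $x$ and has a shadow $(x'',\xi)$. Let $j$ be the first time at which $x_j=x'_j=x''_j$, with $j=N$ if there is none. Trajectories that meet stay together, so one of $x',x''$ differs from $x$ at all times before $j$. That one, together with $(\xi_k)_{k\ge j}$, is a shadow of $x$.

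**Lemma 1.** *Let $\mathcal W$ be a nonempty compact set of regular windows of length $N$, and let $X$ be compact. There are $\delta>0$ and a globally Lipschitz map $\eta$ such that $x_N=\eta(w)$ for every segment with $x_0\in X$ and $\operatorname{dist}(w,\mathcal W)\le\delta$.*

*Proof.* We claim that, for some $\delta$ and $\Lambda$, any two such segments satisfy $|x'_N-x_N|\le\Lambda|w'-w|$. The lemma then follows by Lipschitz extension.

Suppose not. For each $i$, choose two segments starting in $X$, with windows within $1/i$ of $\mathcal W$, whose differences $\Delta_k=x'_k-x_k$ satisfy $|\Delta_N|>i|w'-w|$. All these segments lie in one compact set, so

$$|\Delta_N|\le C(|\Delta_k|+|w'-w|)\qquad\text{for every }k.$$

Hence $\Delta_k\ne0$ for large $i$, and $|w'-w|/|\Delta_k|\to0$.

Pass to a subsequence along which both segments converge and $\Delta_k/|\Delta_k|\to\xi_k$. The two limits have the same window, which lies in $\mathcal W$. Wherever the limiting states agree,

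$$\frac{y'_k-y_k}{|\Delta_k|}\to C_k\xi_k,\qquad \frac{\Delta_{k+1}}{|\Delta_k|}\to A_k\xi_k .$$

The first limit is zero and the second is a multiple of $\xi_{k+1}$. This gives a shadow, a contradiction. ∎

The next lemma is a variant of the theorems of Takens (1981) and Ammar and Vivalda (2005). We include a proof because we need it for non-invertible systems with a prescribed equilibrium.

**Lemma 2.** *Fix a smooth map $\gamma:\mathbb R^n\times\mathbb R^r\to\mathbb R^m$ with $0\le r<p$. Let $N\le L$ satisfy $pN>2n+r(N-1)$. For almost every system, every segment of length $N$ with inputs $u_k=\gamma(x_k,\theta_k)$, for arbitrary $\theta_k\in\mathbb R^r$, is regular.*

*Proof.* Consider a segment with a shadow. Let $j$ be the first time at which $x'_j=x_j$, with $j=N$ if there is none. Record which of the states $x_k,x'_k$ coincide and which are zero. There are finitely many such patterns, so it suffices to exclude each by (T).

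In each case below, the distinct nonzero states involved are unknowns. For each such state $P$ whose successor is also involved, we impose just one transition equation,

$$f(P,\gamma(x_k,\theta_k))=P^+,$$

at a time $k$ when $P$ occurs. By (I), the values of $\varphi$ vary these equations independently. Such a state contributes $n$ unknowns and $n$ equations, so it does not affect the excess.

*Case 1: for some $t<j$, both $x_t$ and $x'_t$ belong to $\{x_k,x'_k:k<t\}$.* Take the least such $t$ and use the states before time $t$. Each has a successor among them. The other unknowns are $\theta_0,\dots,\theta_{t-1}$, and the other equations are $h(x_k)=h(x'_k)$ for $k<t$.

By minimality of $t$, each pair $\{x_k,x'_k\}$ contains a new point. These pairs therefore form a forest, and the differences $\psi(x_k)-\psi(x'_k)$ can be prescribed freely. The condition $\psi(0)=0$ is harmless, since only differences matter. The excess is $(p-r)t>0$.

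*Case 2: for some $t>j$, the vector $\xi_t$ lies in $\operatorname{span}\{\xi_k: j\le k<t,\ x_k=x_t\}$.* Take the least such $t$, put $\tau=t-j$, and use the states $x_j,\dots,x_{t-1}$. Since $\xi_t\neq0$, the state $x_t$ is among them, so each has a successor among them.

Impose (3) for $j\le k<t$, writing the last propagation equation as $A_{t-1}\xi_{t-1}=\sum_{k=j}^{t-1}a_k\xi_k$. This gives $(p+n)\tau$ equations. The unknowns $\theta_k$, $\xi_k$, $\mu_k$ and $a_k$ have total dimension

$$r\tau+(n-1)\tau+(\tau-1)+\tau.$$

By minimality of $t$, the vectors $\xi_k$, $j\le k<t$, attached to any one state are linearly independent. Thus $\partial_x\varphi$ and $D\psi$ vary these equations independently. The excess is $(p-r-1)\tau+1>0$.

*Case 3: neither occurs.* Use all states and $\theta_0,\dots,\theta_{N-2}$. Impose $h(x_k)=h(x'_k)$ for $k<j$ and (3) for $k\ge j$. The equations can be varied independently, for the reasons given in Cases 1 and 2.

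If $j=N$, at most two states lack a transition equation. If $j<N$, at most one does, and the unknowns $\xi_k,\mu_k$ outnumber the propagation equations by $n-1$. There are $pN$ output equations. The excess is therefore at least $pN-r(N-1)-2n>0$. ∎

## 3. A window policy for the optimal output regulation problem

Lemma 2 cannot be applied with $\gamma=\kappa$. The optimal feedback need not be smooth, and it changes when the system is perturbed. We will use the first-order optimality conditions instead.

**Lemma 3.** *For almost every system, every bounded trajectory of finite cost converges to the origin. If it is also optimal, then:*

1. *Its states are pairwise distinct until it reaches the origin, if it ever does. From then on, its states and inputs are zero.*
2. *For every sufficiently large $T$, there are $\lambda_0,\dots,\lambda_T$ such that, for $0\le k<T$,*
$$\lambda_k=C_k^\top Qh(x_k)+A_k^\top\lambda_{k+1},\qquad Ru_k+B_k^\top\lambda_{k+1}=0. \tag{4}$$
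3. *$V$ is continuous at $x_0$.*

*Proof.* By Lemma 2 with $r=0$ and $\gamma=0$, the zero window of length $q$ is regular for almost every system. Finite cost implies $(u_k,y_k)\to0$. Lemma 1, applied to $\mathcal W=\{0\}$ and a compact set containing the trajectory and the origin, gives $x_k\to0$.

If an optimal trajectory visits a state twice, the loop between the visits has zero cost. Repeating that loop gives a bounded trajectory of zero cost, which must converge to the origin. The repeated state is therefore zero. Together with $V(0)=0$, this proves the first claim.

For almost every system, the linearization at the origin is controllable. Since $(x_k,u_k)\to0$, the map $u_{[0,T-1]}\mapsto x_T$ has a surjective derivative at the optimal inputs for all large $T$. These inputs minimize the cost of the first $T$ steps among all inputs that reach the same $x_T$. The Lagrange multiplier rule gives (4).

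By the implicit function theorem, nearby initial states can reach the same $x_T$ with nearby inputs. Hence $V$ is upper semicontinuous at $x_0$, and therefore continuous there. ∎

The following theorem is the key step. Optimal inputs depend on $\partial_uf$ through (4), whereas the indistinguishability of two given trajectories does not involve $\partial_uf$. The two requirements can therefore be perturbed separately.

**Theorem 1.** *For almost every system, every segment of length $L$ of every bounded optimal trajectory of finite cost is regular.*

*Proof.* Discard the null set excluded in the proof of Lemma 3. Tails of optimal trajectories are optimal, so assume that the segment starts at time $0$.

If $x_k=0$ for some $k\le3q$, the last $q$ steps form the zero segment, which is regular. We may thus assume that $x_0,\dots,x_{3q-1}$ are distinct. If a shadow exists, either it differs from $x$ at all times $k<2q$, or it equals $x$ for $2q\le k<3q$.

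*Case 1: $x'_k\ne x_k$ for $k<2q$.* The graph with edges $\{x_k,x'_k\}$, $k<2q$, has at least $2q$ vertices, and each component has at least two. It therefore contains a forest with $q$ edges. Let $I$ index these edges, and put

$$J=\{k<2q:u_k\ne0\}.$$

By (4), $\lambda_{k+1}\ne0$ for $k\in J$. There are finitely many choices of $I$ and $J$, so fix one.

Take as unknowns $x_0$, $x'_0$, $\lambda_{2q}$ and $(u_k)_{k\in J}$, and set the other inputs to zero. The dynamics and the first equation in (4) express all $x_k,x'_k,\lambda_k$ as smooth functions of the unknowns and $\vartheta$. Impose

$$Ru_k+B_k^\top\lambda_{k+1}=0\quad(k\in J),\qquad h(x_k)-h(x'_k)=0\quad(k\in I). \tag{5}$$

The excess is $(m|J|+pq)-(m|J|+3n)>0$.

It remains to check surjectivity. By (I), there is a variation of $\varphi$ that vanishes at all points $(x_k,u_k)$ and $(x'_k,u_k)$ and that has, at each $(x_k,u_k)$, zero $x$-derivative and an arbitrary $u$-derivative $E_k$. This uses that the points $(x_k,u_k)$ are distinct.

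Such a variation leaves all states and multipliers unchanged. It fixes the second group of equations in (5) and changes the first by $E_k^\top\lambda_{k+1}$, which is arbitrary. Variations of $\psi$ change the second group arbitrarily, because $I$ indexes a forest. Thus the derivative in $\vartheta$ is onto, and (T) excludes this case.

*Case 2: $x'_k=x_k$ on $q$ consecutive steps.* Relabel these steps $0,\dots,q-1$ and let $J$ index their nonzero inputs. The unknowns are $x_0$, $\lambda_q$, $(u_k)_{k\in J}$, the $q$ unit vectors $\xi_k$ and the $q-1$ scalars $\mu_k$. Their total dimension is $2n+m|J|+nq-1$.

Impose (3) and the first group of equations in (5). These are $pq+n(q-1)+m|J|$ equations, so the excess is $pq-3n+1>0$.

Use variations of $\varphi$ that vanish at the points $(x_k,u_k)$. The derivative is then block triangular:

- Varying $\partial_u\varphi$ changes only the equations from (5), and changes them arbitrarily.
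- Varying $\partial_x\varphi$ changes the vectors $A_k\xi_k$ arbitrarily and fixes the vectors $C_k\xi_k$.
- Varying $D\psi$ changes the vectors $C_k\xi_k$ arbitrarily.

Hence it is onto, and (T) excludes this case too. ∎

We obtain a nonlinear form of $x_k=Tz_k$, valid near optimal operation.

**Corollary 1.** *For almost every system, the following holds under Assumption 1. The closure $\mathcal G_1$ of the graph of $\kappa$ is compact, and all segments of length $L$ in $\mathcal G_1$ are regular. There is a Lipschitz map $\eta_1$ such that $x_L=\eta_1(w)$ for every segment that starts in $X$ and stays sufficiently close to $\mathcal G_1$.*

*Proof.* By Lemma 3, $V$ is continuous on $X$. Since $\kappa(x)^\top R\kappa(x)\le V(x)$, the set $\mathcal G_1$ is compact. By continuity, every $(x,u)\in\mathcal G_1$ satisfies

$$f(x,u)\in X,\qquad V(x)=c(h(x),u)+V(f(x,u)).$$

A segment in $\mathcal G_1$, continued with $\kappa$, is therefore a bounded optimal trajectory of finite cost. Theorem 1 applies.

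The windows of these segments form a compact set $\mathcal W_1$. By compactness, segments sufficiently close to $\mathcal G_1$ have windows arbitrarily close to $\mathcal W_1$. Lemma 1 finishes the proof. ∎

Optimal operation thus supplies the information needed to continue it. It remains to reach optimal operation from an arbitrary past. The policy below applies zero input while the state is unknown, an idea familiar from switching designs such as that of Brivadis and Sacchelli (2022).

To make the policy continuous, we move from zero to the optimal input along a curve that depends on the state. This introduces one free parameter per step, whatever $m$ is, which is why two outputs suffice.

---

**Algorithm 1: Window policy for optimal output regulation**

The *switching version* applies for all $p$. The *continuous version* requires $p\ge2$ and a continuous $\kappa$.

1. Obtain $\delta_1,\eta_1$ from Lemma 1 for $\mathcal W_1$. Choose $\varepsilon\in(0,1]$ such that segments within $2\varepsilon$ of $\mathcal G_1$ have windows within $\delta_1/6$ of $\mathcal W_1$.

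2. In the switching version, set $\kappa_0=0$ and extend $\kappa$ to $\mathbb R^n$ by evaluating it at a nearest point of $X$. In the continuous version, extend $\kappa$ continuously, and choose a polynomial map $\kappa_0$ with rational coefficients such that $|\kappa_0-\kappa|\le\varepsilon$ on $X$.

3. Let $\mathcal G_0=\{(x,\theta\kappa_0(x)):x\in X,\ 0\le\theta\le1\}$, and let $\mathcal W_0$ be the set of windows of its segments of length $L$. Obtain $\delta_0,\eta_0$ from Lemma 1.

4. For $a=0,1$, choose a continuous function $g_a$ with values in $[0,1]$. It equals $1$ within distance $\delta_a/3$ of $\mathcal W_a$ and $0$ beyond distance $2\delta_a/3$.

5. Write $w_j=(u_{[j-L,j-1]},y_{[j-L,j-1]})$. At time $k$, for $a=0,1$ and $0\le i<L$, propagate $\eta_a(w_{k-i})$ to time $k$ with the recorded inputs. Give the result the weight $g_a(w_{k-i})$. Let $s_k$ be the largest weight.

6. If $s_k=0$, apply $u_k=0$. Otherwise, let $\hat x_k$ be the weighted mean of the propagated states and apply:

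| | $s_k<1/2$ | $s_k\ge1/2$ |
|---|---|---|
| switching | $0$ | $\kappa(\hat x_k)$ |
| continuous | $2s_k\,\kappa_0(\hat x_k)$ | $(2-2s_k)\kappa_0(\hat x_k)+(2s_k-1)\kappa(\hat x_k)$ |

---

**Theorem 2.** *For almost every system, and all $X,\kappa$ satisfying Assumption 1, Algorithm 1 defines a window policy $\pi$ of length $2L$. As long as the state has stayed in $X$ since time $-2L$, the following hold.*

*(a) For arbitrary past inputs, $|u_k|\le|\kappa(x_k)|+1$ for $k\ge0$, and $u_k=\kappa(x_k)$ for $k\ge3L$.*

*(b) If $u_{[-L,-1]}=0$, then $u_k=\kappa(x_k)$ for all $k\ge0$.*

*(c) For all $M,\varepsilon'>0$ there is $\nu>0$ with the following property. If the past inputs are bounded by $M$ and the outputs are measured with errors at most $\nu$, then $(x_k,u_k)$ is within $\varepsilon'$ of the graph of $\kappa$ for $k\ge3L$.*

*If $p\ge2$ and $\kappa$ is continuous, then $\pi$ can be chosen continuous.*

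*Proof.* Apply Lemma 2 with $N=L$ to $\gamma=0$. If $p\ge2$, also apply it with $r=1$ to $\gamma(x,\theta)=\theta\kappa_0(x)$, for each of the countably many rational polynomial maps $\kappa_0$. This is allowed because $(p-1)L>6n$. Together with Corollary 1, this excludes one null set, independent of $X$ and $\kappa$, outside which all steps of the algorithm are valid.

The policy reads only the last $2L$ samples. Its continuous version is clearly continuous where $s_k>0$. It is also continuous where $s_k=0$, because $\hat x_k$ is locally bounded.

By Lemma 1, every propagated state with positive weight equals $x_k$. Hence $\hat x_k=x_k$ whenever $s_k>0$. This gives the input bound in (a). It also shows that, for $k\ge0$:

- if $s_k<1/2$, then $(x_k,u_k)\in\mathcal G_0$;
- if $s_k\ge1/2$, then $(x_k,u_k)$ is within $\varepsilon$ of $\mathcal G_1$;
- if $s_k=1$, then $u_k=\kappa(x_k)$.

Put $G_k=\max_a g_a(w_k)$, so that $s_k=\max_{0\le i<L}G_{k-i}$. The first two statements imply, for $k\ge0$,

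$$s_k,\dots,s_{k+L-1}\ \text{ all }<\tfrac12\ \text{ or all }\ge\tfrac12\quad\Longrightarrow\quad G_{k+L}=1. \tag{6}$$

Suppose that $G_j\ge1/2$ for some $j\ge0$. Then $s_j,\dots,s_{j+L-1}\ge1/2$, and repeated use of (6) gives $G_{j+L}=G_{j+2L}=\dots=1$. Consequently $s_k=1$ for all $k\ge j+L$.

Such a $j$ exists with $j\le2L-1$. Indeed, if $G_0,\dots,G_{2L-2}<1/2$, then $s_{L-1},\dots,s_{2L-2}<1/2$, and (6) gives $G_{2L-1}=1$. This proves (a). In (b) we have $G_0=1$, so $s_k=1$ from the start.

For (c), take $\nu$ so small that every measured window is within $\min_a\delta_a/6$ of the true one. A positive weight then means that the true window is within $\delta_a$ of $\mathcal W_a$. Since $\eta_a$ is Lipschitz and at most $L$ steps are propagated, $|\hat x_k-x_k|\le C\nu$ as long as the recorded inputs obey a fixed bound. That bound persists by induction when $C\nu\le1$, since $\kappa$ and $\kappa_0$ are bounded within distance $1$ of $X$.

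The three statements above therefore hold up to an error, measured as the distance of $(x_k,u_k)$ from the relevant set, that tends to zero with $\nu$ uniformly in $k$. For small $\nu$, the true windows in (6) are within $\delta_a/6$ of $\mathcal W_a$, and the measured ones are within $\delta_a/3$. Thus (6) still holds, and the same argument proves (c). ∎

**Remark 1.** Suppose that $V$ is finite and has compact sublevel sets. Each nonempty sublevel set then satisfies Assumption 1. For a compact set of pasts, the input bound in (a) confines the first $3L$ steps to a compact set that does not depend on $X$. Taking $X$ large enough therefore makes the condition of staying in $X$ automatic in (a) and (b), with the same window length.

## 4. Comparisons and counterexamples

In the linear case, one identity represents both the policy and the Q-function, and the policy is continuous for every $p$. We now show that both features can fail robustly.

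For a window policy of length $N$, the state of the closed loop is $\sigma_k=(x_{k-N},u_{[k-N,k-1]})$.

**Theorem 3.** *Let $p\le\min(m,n)$, $Q=I$ and $R=I$. There are a reference system $(f^0,h^0)$, a ball $X$ and $\varepsilon_0>0$ such that the following hold for every system (1) for which the first and second derivatives of $f-f^0$ and $h-h^0$ are bounded by $\varepsilon_0$.*

*(a) Assumption 1 holds on $X$ with a unique and continuous $\kappa$.*

*(b) Two equilibria in $X$ have the same constant input and output, but different values of $V$ and of $\kappa$. Hence no window of any length determines $\mathcal Q(x_k,\cdot)$ along all trajectories in $X$.*

*(c) Let $m=p=1$. Every continuous window policy, of any length, that makes the origin asymptotically stable has a second closed-loop equilibrium in $X$, at which the cost is infinite. In particular, no continuous policy has properties (a) and (b) of Theorem 2.*

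*Proof.* Choose a smooth $\omega:\mathbb R\to[0,\pi]$ that equals $0$ for $t\le1$ and $\pi$ for large $t$, and that satisfies $0<t\omega'(t)\le1/2$ wherever $0<\omega(t)<\pi$. Put

$$\alpha(t)=\sqrt2\,t\sin\omega(t),\qquad \beta(t)=t\cos\omega(t).$$

Then $\beta(t)^2+\alpha(t)^2/2=t^2$ and $|\alpha'|/2\le\sqrt{10}/4<0.8$. With superscripts in parentheses denoting coordinates, the reference system is

$$x^{(i)}_{k+1}=\alpha(x^{(i)}_k)+u^{(i)}_k,\quad y^{(i)}_k=\beta(x^{(i)}_k)\quad(i\le p),\qquad x^{(i)}_{k+1}=0\quad(i>p).$$

Let $b>1$ be the point where $\cos\omega(b)=-1/3$, and let $X$ be the closed ball of radius $2b\sqrt p$ about the origin. Below, $\varepsilon_0$ is sufficiently small and $C$ denotes constants independent of it.

*(a)* We first show that finite cost implies $(x_k)\in\ell^2$. We have $|\beta(t)|=|t|$ outside a compact subset of $(0,\infty)$. The function $\beta$ has exactly one nonzero root $t_c$, and $\alpha(t_c)=\sqrt2\,t_c$ is not a root. Hence

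$$|t|\le C\big(|\beta(t)|+|\beta(\alpha(t))|\big)\qquad\text{for all }t.$$

Comparing two steps of the system with two steps of the globally Lipschitz reference system gives

$$|x_{k+2}|\le C\varepsilon_0|x_k|+C\big(|u_k|+|u_{k+1}|+|y_k|+|y_{k+1}|\big),$$

which proves the claim.

Let $V^0(x)=\sum_{i\le p}(x^{(i)})^2$. Let $\kappa^0(x)$ have coordinates $-\alpha(x^{(i)})/2$ for $i\le p$, and zero otherwise. Substitute $u=\kappa^0(x)+v$. The resulting dynamics are $0.9$-Lipschitz in $x$ and have bounded first and second derivatives. Thus the cost is finite exactly when $v\in\ell^2$, and

$$\|x\|_{\ell^2}\le C(|x_0|+\|v\|_{\ell^2}).$$

With $H=\operatorname{diag}(2I_p,I_{m-p})$, define

$$e(x,v)=c(h(x),u)+V^0(f(x,u))-V^0(x)-v^\top Hv .$$

For the reference system, $e=0$. In general, $|e|\le C\varepsilon_0(|x|^2+|v|^2)$, and the first two derivatives of $e$ are $O(\varepsilon_0)$ on bounded sets. By telescoping, the cost is

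$$\mathcal J(x_0,v)=V^0(x_0)+\sum_{k\ge0}\big(v_k^\top Hv_k+e(x_k,v_k)\big).$$

Comparison with $v=0$ shows that every minimizer satisfies

$$\|v\|_{\ell^2}\le C\sqrt{\varepsilon_0}\,|x_0|,\qquad\text{and}\qquad |V(x_0)-V^0(x_0)|\le C\varepsilon_0|x_0|^2. \tag{7}$$

Fix $x_0\in X$ and vary $v$ along a line with direction $d$ inside the unit ball of $\ell^2$. By contraction, the first and second derivatives of the states along this line satisfy

$$\sum_k|\dot x_k|^2+\sum_k|\ddot x_k|\le C\|d\|_{\ell^2}^2 .$$

The second derivative of each partial sum of $\sum_k e(x_k,v_k)$ is therefore at most $C\varepsilon_0\|d\|^2_{\ell^2}$ in absolute value. So $\mathcal J(x_0,\cdot)$ is strongly convex on the unit ball, and by (7) the minimizer is unique.

Its first input defines $\kappa$, and by uniqueness $\kappa$ generates the whole optimal trajectory. From (7), $|f(x,\kappa(x))|\le0.95|x|$, so $X$ is invariant.

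For fixed $v$, the cost is continuous in $x_0$. By Fatou's lemma, pointwise limits of minimizers are therefore minimizers. Uniqueness now implies that $\kappa$ is continuous.

*(b)* We have $\alpha(b)=4b/3$ and $\beta(b)=-b/3$. In each of the first $p$ coordinates of the reference system, both $b$ and $-b/3$ are equilibria with input $-b/3$ and output $-b/3$. Set all other states and inputs to zero, and consider

$$f(x,u)=x,\qquad f(x',u)=x',\qquad h(x)=h(x')$$

as equations for $x$, $x'$ and $u^{(1)},\dots,u^{(p)}$.

Near $-b/3$ we have $\alpha=0$ and $\beta(t)=t$. After eliminating $x'$ and $u$, each of the first $p$ coordinates reduces to $t-\alpha(t)-\beta(t)=0$. The derivative of the left side at $b$ is $\sqrt2\,b\,\omega'(b)\ne0$. The solution is thus nondegenerate and persists for small $\varepsilon_0$.

At the two reference equilibria, $V^0$ equals $pb^2$ and $pb^2/9$, and the first coordinate of $\kappa^0$ equals $-2b/3$ and $0$. By (7), these differences persist. Since $V(x)=\min_u\mathcal Q(x,u)$, the Q-functions differ as well.

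*(c)* For each value $t$ of $x^{(1)}$, the contraction principle solves $x=f(x,u)$ uniquely for $u$ and the other states. The equilibria therefore form a continuous curve $(x(t),u(t))$. By (b), there are $t_-<0<t_+$ with the same input and output, and the arc between them lies in $X$.

Let $z(t)$ be the constant window of the equilibrium $t$, and put

$$F(t)=u(t)-\pi(z(t)).$$

The zeros of $F$ are the closed-loop equilibria, and $F(t_-)=F(t_+)$.

We claim that $F$ takes both signs near $0$. We use the following case of the fixed point theorem of Horn (1970). Let $S$ be a continuous self-map of a Euclidean space, and let $B_\rho$ be the closed ball of radius $\rho$ about the origin. If $S^j(B_\rho)\subset B_{\rho/2}$ for $K\le j\le2K-1$ and some $K\ge1$, then $S$ has a fixed point in $B_{\rho/2}$.

By asymptotic stability, for every small $\rho$ all sufficiently high iterates of the closed-loop map send $B_\rho$ into $B_{\rho/4}$. Horn's condition therefore holds for the policy $\pi+a$ whenever $|a|$ is small enough. The resulting fixed point is an equilibrium with $F(t)=a$ and $|t|\le\rho/2$. This proves the claim.

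If $0$ were the only zero of $F$ in $[t_-,t_+]$, then $F$ would have constant sign on each side of it. The two signs would agree because $F(t_-)=F(t_+)$, contradicting the claim. So there is a nonzero closed-loop equilibrium in $X$. Its cost is infinite by the first step of (a).

Finally, suppose that a continuous policy had properties (a) and (b) of Theorem 2. Property (b) gives $\pi(0)=0$. Continuity during the first $3L$ steps, followed by $|x_{k+1}|\le0.95|x_k|$, makes the origin asymptotically stable. The second equilibrium then contradicts property (a). ∎

The neighborhood in Theorem 3 contains all perturbations from Definition 1 with small $\vartheta$. For almost every one of them, the optimal feedback is implemented by a window policy of length $2L$, although the Q-function is not a function of any window.

The two statements are compatible because a policy needs to know the state only along the trajectories that it eventually produces. An off-policy Bellman equation, such as that of Alsalti, Lopez and Müller (2024), must hold for whichever inputs were recorded. By Corollary 1, the Q-function does have a window representation on data collected sufficiently close to optimal operation.

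## 5. Conclusion

For almost every smooth discrete-time system, bounded optimal trajectories of finite cost determine their own state within $4\lfloor3n/p\rfloor+4$ steps. On a compact invariant set, a window twice as long implements the optimal feedback exactly after a short transient. A continuous optimal feedback has a continuous implementation when there are at least two outputs, and this can fail with one. The window representation of the Q-function, which underlies off-policy Q-learning for linear systems, can fail robustly when $p\le\min(m,n)$.

The constants in the window length are not claimed to be minimal, and the noise tolerance depends on the system and on $X$. The genericity statements concern all smooth systems and need not hold within a structured subclass. Learning the policy efficiently from input-output data remains open.
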